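\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lw}{\mathcal{L}_\omega}
\newcommand{\Err}{\mathcal{E}}
\title{A Short Proof of the Error Bound\\ for Long-Term Orthogonal Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decisions with delayed consequences call for estimates of heterogeneous \textit{long-term} treatment effects (HLTEs). The LT-O-learners of Ma, Frauen, Melnychuk and Feuerriegel obtain such estimates from two datasets and six nuisance functions. Their main guarantee is an error bound that is of higher order in all nuisance errors. However, its proof is long, because it computes first-order biases and then shows that they cancel. We give a proof of about one page in which these biases never arise. The key step is an \textit{algebraic identity}: in the pseudo-outcome, the error of each outcome regression is multiplied by propensity residuals and bounded factors only. Conditioning on this identity and expanding a square yields (i)~the error bound, with explicit constants, and (ii)~Neyman-orthogonality and oracle equivalence, in two lines each.
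\end{abstract}

\section{Introduction}

The outcome that matters for a decision is often measured years after the treatment. A common remedy is to pair a short-term study, which records the treatment and a surrogate, with historical data, which record the surrogate and the long-term outcome~\cite{Athey,Chen}.

\textbf{Example.} A tutoring trial reports test scores after one term, while school archives link test scores to graduation. A school that wants to know whose chance of graduating is raised by tutoring needs both sources.

Ma et al.~\cite{Ma} introduced the LT-O-learners for estimating HLTEs in this setting. Their main theorem~\cite[Theorem~5.3]{Ma} bounds the squared estimation error by the second-stage excess risk plus terms of degree four in the nuisance errors. The proof evaluates the bias in each dataset separately. Both biases are of first order, and a change of measure between the datasets is needed to cancel them. What remains is split into three further parts, one of which is handled by differentiating the debiased weight. Orthogonality has its own five-case proof, and oracle equivalence needs a third calculation.

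In this paper, we replace these calculations by one identity (Lemma~\ref{lem:identity}). It holds for each single observation, \textit{before} any expectation is taken, and the products in the error bound can be read off from it. The proof uses no change of measure, no functional Taylor expansion, and no theorem on influence functions or orthogonal learning.

Our \textbf{contributions} are: (1)~We give a short, self-contained proof of the error bound for general weights and possibly misspecified target classes. (2)~We deduce orthogonality and oracle equivalence from the same identity. (3)~We obtain explicit constants, which show that the pure propensity terms of the bound vanish when the target class contains the HLTE.

\section{Related work}

\textbf{Orthogonal learners:} Foster and Syrgkanis~\cite{Foster} derive error bounds from orthogonality, strong convexity and bounds on higher derivatives of the loss. Morzywo\l{}ek et al.~\cite{Morz} carry this out for propensity-weighted losses on one dataset, and Ma et al.~\cite{Ma} adapt that proof to two. Our last step, which combines curvature with the AM--GM inequality, is the standard one from these works. It is also known that errors in a loss weight are harmless to first order under correct specification; see~\cite{Foster} and~\cite[Remark~1]{vdL}.

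\textbf{Product-form bias:} Writing an augmentation term as a regression times a propensity residual goes back to Robins et al.~\cite{RRZ}. The connection between affine scores, double robustness and product-form bias is developed in~\cite{LR,RSR}, and Kennedy~\cite{Kennedy} analyzes the DR-learner through its conditional bias. We borrow this viewpoint but use none of these results.

\textbf{Long-term effects:} Identification by the surrogate index is due to Athey et al.~\cite{Athey}. For the unweighted average effect, Chen and Ritzwoller~\cite{Chen} establish the efficient score and its double robustness. Meza and Singh~\cite{Meza} study multiply robust moments, including kernel-localized long-term effects. These scores do not contain an estimated overlap weight.

\textbf{Research gap:} The only proof of the LT-O error bound that we know is the original one. What we add is the residual form of the weighted two-sample pseudo-outcome, and the short argument that it permits.

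\section{Problem formulation}

\textbf{Setup:} A unit has covariates $X$, a surrogate $S$ and a dataset indicator $R\in\{0,1\}$. We see the treatment $A\in\{0,1\}$ if $R=0$ and the long-term outcome $Y$ if $R=1$. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the $L_2$ and $L_4$ norms under the pooled distribution.

\textbf{Nuisance functions:} The nuisance $\eta$ consists of four propensities and two outcome regressions:
\begin{align*}
\pi&=\E[A\mid X,R=0], & \rho&=\E[R\mid X], & h&=\E[Y\mid S,X,R=1],\\
\pi_s&=\E[A\mid S,X,R=0], & \rho_s&=\E[R\mid S,X], & \mu_a&=\E[h\mid A=a,X,R=0].
\end{align*}
Here $0<\pi,\rho_s<1$, and hence $0<\rho<1$. An estimate $\hat\eta$ is held fixed in all expectations. A hat on any other function of $\eta$ means evaluation at $\hat\eta$. We put $\delta_q=\hat q-q$ for each nuisance $q$, and $\|\delta_\mu\|_4=\max_a\|\delta_{\mu_a}\|_4$.

\textbf{Causal estimand:} The target is $\tau=\mu_1-\mu_0$. In the surrogacy model of~\cite{Athey,Ma}, it equals the HLTE $\E[Y(1)-Y(0)\mid X,R=0]$. Indeed, consistency and unconfoundedness give $\E[Y(a)\mid X,R=0]=\E[Y\mid A=a,X,R=0]$, while surrogacy and comparability give $\E[Y\mid A,S,X,R=0]=h$. The causal assumptions play no further role.

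\textbf{LT-O-learners:} Fix a weight $\omega=\omega(\pi,\rho)>0$ with partial derivatives $\omega_\pi,\omega_\rho$. We abbreviate the two inverse-propensity factors by
\[
\kappa=\frac{\omega}{\pi(1-\pi)},\qquad \lambda=\kappa\,\frac{\pi_s-\pi}{\rho_s}.
\]
The loss of~\cite{Ma} is $\Lw(g,\eta)=\E[\omega^*g(X)^2-2\T g(X)]$, where
\begin{align}
\omega^*&=(1-R)\,\omega+\Omega,\qquad
\Omega=\omega_\pi(1-R)(A-\pi)+(1-\rho)\,\omega_\rho\,(R-\rho),\label{eq:weight}\\
\T&=\omega^*(\mu_1-\mu_0)+\kappa(1-R)(A-\pi)(h-\mu_A)+\lambda R(1-\rho_s)(Y-h).\label{eq:T}
\end{align}
Eq.~\eqref{eq:T} is their $\T_{\mathrm{LT}}$ with the two multiples of $\mu_1-\mu_0$ collected. Let $g_0$ minimize $\Lw(\cdot,\eta)$ over a class $\G$ of square-integrable functions of $X$.

\textbf{Regularity:} The first two assumptions are imposed at each nuisance value where the loss is evaluated, including $\hat\eta=\eta$. The third is needed only for the error bound.

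\begin{assumption}[Boundedness]\label{as:bdd}
\emph{$Y,\hat h,\hat\mu_0,\hat\mu_1$ are bounded, the estimated propensities lie in $[0,1]$, and $|\hat\kappa|,|\hat\lambda|\le K$.}
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
\emph{For each $x$, along the segment from $(\pi,\rho)(x)$ to $(\hat\pi,\hat\rho)(x)$, the weight is twice differentiable, $|\omega_\pi|,|\omega_\rho|\le K$, and the Hessian of $\omega$ has operator norm at most $K$. The last bound may instead be imposed, as in~\cite{Ma}, on the Hessian of $(\hat\pi,\hat\rho)\mapsto\E[\hat\omega^*\mid X=x]$.}
\end{assumption}

\begin{assumption}[Target class]\label{as:class}
\emph{$\G$ is convex or contains $\tau$; $M:=\|\tau-g_0\|_\infty<\infty$; and there is $\alpha>0$ with $\E[\hat\omega^*(g-g_0)^2]\ge\alpha\|g-g_0\|^2$ for all $g\in\G$.}
\end{assumption}

\textbf{Note on the assumptions:} These are the conditions used in~\cite[Appendix~F.4]{Ma}. Some of them appear there within the proof and not in the list of assumptions. The bounds on the inverse-propensity factors, on $\nabla\omega$ and on $g_0$ enter through the constants $C_0$, $C_h$, $C_\Omega$ and $G_0$. The appeal to the projection theorem treats $\G$ as a linear space, which is a special case of Assumption~\ref{as:class}. Appendix~\ref{app:scope} shows that neither the bound on $\hat\lambda$ nor the condition on the shape of $\G$ can simply be deleted, and it also treats bounded classes of arbitrary shape.

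\section{Our analysis of the LT-O-learners}

\textbf{Main idea:} We keep the \textit{estimated} propensities in place and move only the outcome regressions to their true values. At the true regressions, the last two terms of Eq.~\eqref{eq:T} have mean zero however wrong the propensities are. Since $\T$ is affine in the regressions, the cost of the move is given exactly by three coefficients, and these are combinations of propensity residuals.

\textbf{Overview:} Section~\ref{sec:residual} states the identity and its effect on the loss. Section~\ref{sec:benefits} states the resulting theorems.

\subsection{Rewriting the loss with propensity residuals}\label{sec:residual}

Each of the four estimated propensities has a residual:
\[
e_\pi=(1-R)(A-\hat\pi),\qquad e_\rho=R-\hat\rho,\qquad
e_{\pi_s}=(1-R)(A-\hat\pi_s),\qquad e_{\rho_s}=R-\hat\rho_s .
\]
In this notation, $\hat\Omega=\hat\omega_\pi e_\pi+(1-\hat\rho)\hat\omega_\rho e_\rho$.

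\begin{lemma}[Residual identity]\label{lem:identity}
Let $N=\hat\kappa e_\pi(h-\mu_A)+\hat\lambda R(1-\hat\rho_s)(Y-h)$. For every observation,
\begin{equation}\label{eq:identity}
\boxed{\;\hat\T-\hat\omega^*\tau=N
+\delta_{\mu_1}\bigl(\hat\Omega-(1-\hat\pi)\hat\kappa e_\pi\bigr)
-\delta_{\mu_0}\bigl(\hat\Omega+\hat\pi\hat\kappa e_\pi\bigr)
+\delta_h\bigl(\hat\kappa e_{\pi_s}-\hat\lambda e_{\rho_s}\bigr).\;}
\end{equation}
\end{lemma}

Define $B=\E[\hat\T-\hat\omega^*\tau\mid X]$, $\hat w=\E[\hat\omega^*\mid X]$ and $w=(1-\rho)\omega>0$. Conditioning on $X$ puts the loss in the form
\begin{equation}\label{eq:loss}
\Lw(g,\hat\eta)=\E\bigl[\hat w(g-\tau)^2-2Bg\bigr]-\E[\hat w\tau^2].
\end{equation}

\begin{lemma}[Second-order bias]\label{lem:bias}
Under Assumptions~\ref{as:bdd} and~\ref{as:smooth},
\begin{align}
|B|&\le 2K\bigl(|\delta_{\mu_0}|+|\delta_{\mu_1}|\bigr)\bigl(|\delta_\pi|+|\delta_\rho|\bigr)
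+K\,\E\bigl[\,|\delta_h|\,(|\delta_{\pi_s}|+|\delta_{\rho_s}|)\bigm| X\bigr],\label{eq:B}\\
|\hat w-w|&\le 2K\bigl(\delta_\pi^2+\delta_\rho^2\bigr).\label{eq:w}
\end{align}
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:lemmas}.
\end{proof}

\subsection{Theoretical guarantees}\label{sec:benefits}

Assumptions~\ref{as:bdd} and~\ref{as:smooth} are in force. The next three results give Theorems~5.1--5.3 of~\cite{Ma}.

\begin{theorem}[Neyman-orthogonality]\label{thm:orth}
$D_\eta D_g\Lw(g,\eta)[f,\hat\eta-\eta]=0$ for all square-integrable functions $g,f$ of $X$.
\end{theorem}

\begin{theorem}[Oracle equivalence]\label{thm:oracle}
On any class $\G$, the loss $\Lw(g,\eta)$ and the oracle loss $\E[\omega(g-\tau)^2\mid R=0]$ have the same minimizers. If $\tau\in\G$, then $g_0=\tau$ almost surely.
\end{theorem}

For the main theorem, we collect the nuisance errors in
\[
\Err_1=\|\delta_\mu\|_4\bigl(\|\delta_\pi\|_4+\|\delta_\rho\|_4\bigr)+\|\delta_h\|_4\bigl(\|\delta_{\pi_s}\|_4+\|\delta_{\rho_s}\|_4\bigr),
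\qquad
\Err_2=\|\delta_\pi\|_4^2+\|\delta_\rho\|_4^2 .
\]

\begin{theorem}[Error bound]\label{thm:main}
Let Assumption~\ref{as:class} also hold. Let $\hat g$ be any element of $\G$, for instance the minimizer of the empirical loss, and let $R_g=\Lw(\hat g,\hat\eta)-\Lw(g_0,\hat\eta)$. Then
\begin{equation}\label{eq:main}
\|\hat g-g_0\|^2\le\frac{2}{\alpha}R_g+\frac{16K^2}{\alpha^2}\bigl(2\Err_1+M\Err_2\bigr)^2 .
\end{equation}
In particular,
\[
\|\hat g-g_0\|^2\lesssim R_g+\|\delta_\mu\|_4^2\bigl(\|\delta_\pi\|_4^2+\|\delta_\rho\|_4^2\bigr)
+\|\delta_h\|_4^2\bigl(\|\delta_{\pi_s}\|_4^2+\|\delta_{\rho_s}\|_4^2\bigr)+\|\delta_\pi\|_4^4+\|\delta_\rho\|_4^4 .
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:orth} proves Theorems~\ref{thm:orth} and~\ref{thm:oracle}, and Appendix~\ref{app:main} proves Theorem~\ref{thm:main}.
\end{proof}

As in the original proof, $\lesssim$ allows separate constants for $R_g$, which may be negative, and for the nuisance terms. If $\tau\in\G$, then $M=0$ and Eq.~\eqref{eq:main} is sharper than the original bound: the terms $\|\delta_\pi\|_4^4$ and $\|\delta_\rho\|_4^4$ drop out. A well-specified LT-O-learner is therefore doubly robust for every admissible weight.

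\textbf{Conclusion:} The robustness of the LT-O-learners to nuisance errors has two elementary sources. The outcome regressions multiply propensity residuals, and the mean of the debiased weight matches $w$ to first order. The separate variance result of~\cite{Ma} is reproved in Appendix~\ref{app:linear} for completeness.

\newpage
\appendix

\section{Proofs}

\subsection{Proofs of Lemmas~\ref{lem:identity} and~\ref{lem:bias}}\label{app:lemmas}

\textbf{Residual identity:} By Eq.~\eqref{eq:T}, $\hat\T$ is affine in $(\hat\mu_1,\hat\mu_0,\hat h)$, and its value at $(\mu_1,\mu_0,h)$ is $\hat\omega^*\tau+N$. Using $A^2=A$, $\hat\omega=\hat\kappa\hat\pi(1-\hat\pi)$ and $\hat\kappa(\hat\pi_s-\hat\pi)=\hat\lambda\hat\rho_s$, the three coefficients are
\begin{align*}
\hat\mu_1:&\quad \hat\omega^*-\hat\kappa Ae_\pi
=\hat\Omega+\hat\kappa(1-R)(1-\hat\pi)(\hat\pi-A)
=\hat\Omega-(1-\hat\pi)\hat\kappa e_\pi,\\
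\hat\mu_0:&\quad -\hat\omega^*-\hat\kappa(1-A)e_\pi
=-\hat\Omega-\hat\kappa(1-R)\hat\pi\bigl[(1-\hat\pi)-(1-A)\bigr]
=-\hat\Omega-\hat\pi\hat\kappa e_\pi,\\
\hat h:&\quad \hat\kappa e_\pi-\hat\lambda R(1-\hat\rho_s)
=\hat\kappa e_{\pi_s}+\hat\lambda\bigl[(1-R)\hat\rho_s-R(1-\hat\rho_s)\bigr]
=\hat\kappa e_{\pi_s}-\hat\lambda e_{\rho_s}.
\end{align*}
This is Eq.~\eqref{eq:identity}. \qed

\textbf{Second-order bias:} We have $\E[N\mid X]=0$: condition the first summand of $N$ on $(A,X,R)$ and the second on $(S,X,R)$. By the definition of the propensities,
\begin{equation}\label{eq:means}
\begin{aligned}
\E[e_\pi\mid X]&=-(1-\rho)\delta_\pi, &\qquad \E[e_\rho\mid X]&=-\delta_\rho,\\
\E[e_{\pi_s}\mid S,X]&=-(1-\rho_s)\delta_{\pi_s}, &\qquad \E[e_{\rho_s}\mid S,X]&=-\delta_{\rho_s}.
\end{aligned}
\end{equation}
So in Eq.~\eqref{eq:identity}, the mean given $X$ of the coefficient of each $\delta_{\mu_a}$ is at most $2K(|\delta_\pi|+|\delta_\rho|)$ in absolute value. The mean given $(S,X)$ of the coefficient of $\delta_h$ is at most $K(|\delta_{\pi_s}|+|\delta_{\rho_s}|)$ in absolute value. This proves Eq.~\eqref{eq:B}.

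Next, Eqs.~\eqref{eq:weight} and~\eqref{eq:means}, with $1-\hat\rho=(1-\rho)-\delta_\rho$, give
\begin{equation}\label{eq:tangent}
\hat w-w=(1-\rho)\bigl[\hat\omega-\hat\omega_\pi\delta_\pi-\hat\omega_\rho\delta_\rho-\omega\bigr]+\hat\omega_\rho\delta_\rho^2 .
\end{equation}
The bracket is the error at $(\pi,\rho)$ of the tangent plane to $\omega$ at $(\hat\pi,\hat\rho)$. By Taylor's theorem in two variables, its absolute value is at most $\frac K2(\delta_\pi^2+\delta_\rho^2)$, which proves Eq.~\eqref{eq:w}. Under the alternative Hessian bound in Assumption~\ref{as:smooth}, apply Taylor's theorem to the whole of Eq.~\eqref{eq:tangent}, whose value and gradient vanish at $(\hat\pi,\hat\rho)=(\pi,\rho)$. \qed

\subsection{Neyman-orthogonality and oracle equivalence}\label{app:orth}

By Eq.~\eqref{eq:loss}, $D_g\Lw(g,\hat\eta)[f]=2\E[(\hat w(g-\tau)-B)f]$. Replace $\hat\eta$ by $\eta+t(\hat\eta-\eta)$. By Lemma~\ref{lem:bias}, $B$ and $\hat w-w$ are then uniformly $O(t^2)$, so the derivative at $t=0$ vanishes. This proves Theorem~\ref{thm:orth}.

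At $\hat\eta=\eta$, we have $B=0$ and $\hat w=w$. Hence $\Lw(g,\eta)$ differs by a constant from
$\E[w(g-\tau)^2]=\Pr(R=0)\,\E[\omega(g-\tau)^2\mid R=0]$. As $w>0$, Theorem~\ref{thm:oracle} follows. \qed

\subsection{Proof of the error bound}\label{app:main}

Let $d=\hat g-g_0$ and $r=B+(\hat w-w)(\tau-g_0)$. Expanding the square in Eq.~\eqref{eq:loss} gives
\[
R_g=\E[\hat w d^2]+2\E[w(g_0-\tau)d]-2\E[rd].
\]
The first term is at least $\alpha\|d\|^2$. The second is zero if $\tau\in\G$, because then $g_0=\tau$. If $\G$ is convex, it is nonnegative, because it is the derivative at $t=0$ of $\E[w(g_0+td-\tau)^2]$, which is minimized over $[0,1]$ at $t=0$. Therefore
\begin{equation}\label{eq:last}
R_g\ge\alpha\|d\|^2-2\|r\|\,\|d\|\ge\frac\alpha2\|d\|^2-\frac2\alpha\|r\|^2 .
\end{equation}
Conditional expectation contracts $L_2$, and $\|uv\|\le\|u\|_4\|v\|_4$. Hence Lemma~\ref{lem:bias} gives $\|r\|\le4K\Err_1+2KM\Err_2$, and Eq.~\eqref{eq:main} follows. The second display of the theorem follows from $(\sum_{i=1}^6a_i)^2\le6\sum_{i=1}^6a_i^2$. \qed

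\section{Scope of the assumptions}\label{app:scope}

This appendix is not needed for the proofs above.

\subsection{Two conditions that cannot be deleted}

In both examples, $X$ is constant, $\omega\equiv1$, $R$ is a fair coin, and $A=S$ is a fair coin given $R=0$. Thus $\pi=\rho=\frac12$, $\pi_s=S$, $\kappa=4$ and $w=\hat w=\alpha=\frac12$. Let $0<t<\frac12$. The assumptions listed in~\cite[Appendix~F.4.1]{Ma} hold with constants independent of $t$, but the error bound cannot hold with such constants as $t\to0$.

\textbf{Shape of $\G$:} Let $S$ be a fair coin given $R=1$, and let $Y=tS+\zeta$ with an independent random sign $\zeta$. Take $\G=\{-1,1\}$ and $\hat\eta=\eta$. Then $\tau=t$, $g_0=1$ and $\T=t(1-R)+2R(2S-1)\zeta$. With positive probability, the sample mean of $\T$ is negative and the empirical minimizer is $\hat g=-1$. In that case $\|\hat g-g_0\|^2=4$, while $R_g=2t$.

\textbf{Bound on $\hat\lambda$:} Let $\Pr(S=1\mid R=1)=t$, $Y=0$ and $\G=\mathbb R$, so that $g_0=0$. Take $\hat h=tS$ and $\hat\rho_s(1)=2\rho_s(1)=4t/(1+2t)$, with all other nuisance values exact. Then $\Err_1\le2t^2$ and $\Err_2=0$, while Eq.~\eqref{eq:identity} gives $B=t\Pr(S=1)\ge t/4$. As the sample grows, the empirical minimizer tends to $2B\ge t/2$, and $R_g$ tends to $-2B^2<0$. The bound would force $t^2=O(t^4)$.

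\subsection{Bounded classes of arbitrary shape}

For the error bound to hold at every $\hat g\in\G$, it must in particular do so with exact nuisances. For bounded classes, this necessary condition is also sufficient.

\begin{proposition}
Let Assumptions~\ref{as:bdd} and~\ref{as:smooth} hold. Suppose that $\|g-\tau\|_\infty\le M$ and $\Lw(g,\eta)-\Lw(g_0,\eta)\ge\alpha\|g-g_0\|^2$ for all $g\in\G$, with $\alpha>0$. Then Eq.~\eqref{eq:main} holds with these $M$ and $\alpha$.
\end{proposition}
\begin{proof}
Let $d=\hat g-g_0$ and $r=B+(\hat w-w)\bigl(\tau-\frac12(\hat g+g_0)\bigr)$. Eq.~\eqref{eq:loss} gives $R_g=\Lw(\hat g,\eta)-\Lw(g_0,\eta)-2\E[rd]$. Thus Eq.~\eqref{eq:last} and the bound on $\|r\|$ hold as before.
\end{proof}

\section{Linear target class: asymptotic variance}\label{app:linear}

For completeness, we also prove~\cite[Theorem~5.4]{Ma}. The argument is that of Ma et al.\ in our notation, and we list only those of their hypotheses that it uses. Let $\G=\{x\mapsto\theta^\top x\}$ and $\tau=\theta_0^\top X$. Let $\hat\theta$ minimize the empirical loss on $n$ i.i.d.\ units, cross-fitted with a fixed number of folds, and write $\mathbb P_n$ for the sample mean. Put
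\begin{gather*}
\xi=\T-\omega^*\tau,\qquad J=\E[wXX^\top],\qquad \Sigma=\E[\xi^2XX^\top],\qquad \mathcal V(\omega)=J^{-1}\Sigma J^{-1},\qquad p=\pi(1-\pi),\\
\sigma_a^2=\mathrm{Var}(h\mid A=a,X,R=0),\qquad
\Psi=\E\bigl[(\rho_s^{-1}-1)^2(\pi_s-\pi)^2(Y-h)^2\bigm| X,R=1\bigr].
\end{gather*}

\begin{theorem}[Variance stabilization]
\emph{(a)} Suppose that $J\succ0$, $\Sigma$ is finite, and $\hat J:=\mathbb P_n[\hat\omega^*XX^\top]\to J$ in probability. Suppose also that $\|X(\hat\xi-\xi)\|$ and $\sqrt n\,\E[X(\hat\xi-\xi)]$ are $o_p(1)$ for each fold. Then $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal V(\omega))$.

\emph{(b)} Consider distributions indexed by $\varepsilon\downarrow0$ that satisfy the following, with constants independent of $\varepsilon$. Almost surely, $|X|\lesssim1$, $1-\rho\gtrsim1$, $\sigma_a^2\asymp1$ and $\rho^3\Psi\lesssim1$. There are covariate sets $U_1,U_2$ with $\E[XX^\top\mathbf 1_{U_j}]\succeq cI$ for some $c>0$. On $U_1$, $p\rho\gtrsim1$. On $U_2$, either $p\asymp\varepsilon$, or $\rho\asymp\varepsilon$ and $\Psi\asymp\rho^{-2}$. Then, for every $v\ne0$, $v^\top\mathcal V(1)v\to\infty$, whereas $v^\top\mathcal V(p\rho)v$ is bounded.
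\end{theorem}
\begin{proof}
By Lemma~\ref{lem:identity}, $\xi$ is $N$ evaluated at $\hat\eta=\eta$. Hence $\E[\xi\mid X]=0$. The two summands of $N$ have disjoint supports, so
\[
\E[\xi^2\mid X]=\omega^2V,\qquad V=(1-\rho)\Bigl(\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}\Bigr)+\frac{\rho\Psi}{p^2}.
\]
(a) With probability tending to one, $\hat J\succ0$, and the normal equations read $\hat\theta-\theta_0=\hat J^{-1}\mathbb P_n[X\hat\xi]$. Chebyshev's inequality on each fold, conditional on the other folds, gives $\sqrt n\,\mathbb P_n[X(\hat\xi-\xi)]=o_p(1)$. The central limit theorem and Slutsky's lemma give the claim.

(b) For $\omega=1$ and $\omega=p\rho$, we have $0<w\le1$ everywhere and $w\gtrsim1$ on $U_1$. So the eigenvalues of $J$ are bounded above and away from zero, and it suffices to consider $\Sigma$. For $\omega=1$, we have $V\gtrsim1/\varepsilon$ on $U_2$, so the least eigenvalue of $\Sigma$ is $\gtrsim1/\varepsilon$. For $\omega=p\rho$, we have $\omega^2V\le\max_a\sigma_a^2+\rho^3\Psi\lesssim1$, so $\Sigma$ is bounded.
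\end{proof}

\end{document}
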